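# A Short Proof of Cone Superadditivity for Discrete Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kobayashi, Murota and Weismantel showed that $f(z+x)+f(z+y)\le f(z)+f(z+x+y)$ for every L$^\natural$-convex or M$^\natural$-convex function $f$, either on $\mathbf Z^n$ or locally polyhedral on $\mathbf R^n$, provided that $x$ and $y$ share a cone in a finite family depending only on the class of $f$. They derived this from a theorem on locally polyhedral convex functions, which they proved by a double induction over subdivided parallelograms. This note gives a short proof of that theorem, and hence of its consequences. The induction is replaced by the observation that the slope of $f$ in direction $y$ cannot drop as the base point moves in direction $x$.

**Keywords:** discrete convex function, superadditivity, polyhedral convex function, increasing differences

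## 1 Introduction

L-convex and M-convex functions, together with the more general L$^\natural$-convex and M$^\natural$-convex functions, are the basic objects of discrete convex analysis [2, 6]. This note concerns the inequality

$$f(z+x)+f(z+y)\le f(z)+f(z+x+y) \tag{1.1}$$

for such functions, whose values lie in $\overline{\mathbf R}=\mathbf R\cup\{+\infty\}$. Given a family of polyhedral cones covering $\mathbf R^n$, one calls $f$ *cone superadditive* if (1.1) holds whenever $f(z)$ is finite and some cone of the family contains both $x$ and $y$. The property comes from nonlinear integer programming, where it yields optimality tests based on Hilbert bases; see Murota–Saito–Weismantel [7] and Lee–Onn–Weismantel [5].

Kobayashi, Murota and Weismantel [4] found one finite family of cones that serves for all L$^\natural$-convex functions and another for all M$^\natural$-convex functions, in integer variables and in the locally polyhedral case. The substance of their proof is a theorem on locally polyhedral convex functions [4, Theorem 5.1]. To prove it they cut the parallelogram spanned by $x$ and $y$ into four smaller ones and treat each separately. The induction is lexicographic, on the numbers of linearity domains that meet the parallelogram and one of its diagonals. For discrete L$^\natural$-convex functions they also give a separate combinatorial induction. (Numbering and comparisons refer to the report version of [4].)

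Our aim is a shorter proof of this general theorem (Theorem 4.1) and of the four main results of [4] (Theorems 2.2, 2.3, 3.2 and 3.3). Put $h(s,t)=f(z+sx+ty)$ on the unit square. We show that $h$ is affine on a small rectangle to the upper right of any point, so its slope in $t$ stays constant for a while as $s$ increases. By convexity, a lower bound on this slope survives passage to a limit. Hence the slope cannot drop between $s=0$ and $s=1$, which gives (1.1). No subdivision, counting of domains or case analysis is needed.

Several ingredients come from earlier work. The reduction to polyhedral functions is that of [4]. So is the remark that a linearity domain containing the lowest and highest corners of a parallelogram contains all of it [4, Lemma 5.2 (1)], which we reprove. Obtaining increasing differences from a monotone partial derivative is classical (Topkis [10]), and is used for smooth functions in [4, Section 6]. The link between sub- or supermodularity of polyhedral functions and the shape of their linearity domains was studied by Danilov, Koshevoy and Lang [1]. Our contribution is the slope argument of Section 4.1. Apart from the definitions, all we take from discrete convex analysis is the textbook description of L$^\natural$-convex and M$^\natural$-convex *sets* (Facts 2.1 and 3.1).

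Sections 2 and 3 state the results for L-convexity and M-convexity. Section 4 contains the proofs, and Section 5 comments on the scope of the method.

## 2 L-convex Functions

### 2.1 Preliminaries

Throughout, $V=\{1,\dots,n\}$, and every function $f$ has a nonempty domain $\operatorname{dom}f=\{w\mid f(w)<+\infty\}$. For $p\in\mathbf R^n$, the function $w\mapsto f(w)-p^\top w$ is written $f-p$. A convex function on $\mathbf R^n$ is *locally polyhedral* if it becomes polyhedral on restriction to any bounded box that meets its domain. We give every vector $w\in\mathbf R^n$ an extra coordinate $w_0=0$.

Among the equivalent definitions of L$^\natural$-convexity [3, 6] we use the following. A function $f:\mathbf Z^n\to\overline{\mathbf R}$ is *L$^\natural$-convex* if

$$f(u)+f(v)\ge f\Big(\Big\lceil\frac{u+v}2\Big\rceil\Big)+f\Big(\Big\lfloor\frac{u+v}2\Big\rfloor\Big)\qquad(u,v\in\mathbf Z^n), \tag{2.1}$$

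with rounding taken componentwise. A subset of $\mathbf Z^n$ is L$^\natural$-convex if its indicator function ($0$ on the set, $+\infty$ elsewhere) is. An *L$^\natural$-convex polyhedron* is a set of the form

$$\{w\in\mathbf R^n\mid w_i-w_j\le\gamma_{ij}\ \ (0\le i,j\le n)\},\qquad \gamma_{ij}\in\overline{\mathbf R}. \tag{2.2}$$

As in [4], a locally polyhedral convex function $f$ is called L$^\natural$-convex if every nonempty set $\arg\min(f-p)$ is such a polyhedron. In both settings L-convex functions are a special case.

**Fact 2.1** ([6, Chapter 5]). *If $B\subseteq\mathbf Z^n$ is a finite L$^\natural$-convex set, then $\operatorname{conv}B$ is an L$^\natural$-convex polyhedron and $B=\mathbf Z^n\cap\operatorname{conv}B$.*

### 2.2 Cone superadditivity

Vectors $x$ and $y$ are *L-compatible* if

$$(x_i-x_j)(y_i-y_j)\ge0\qquad(0\le i,j\le n). \tag{2.3}$$

Equivalently, some ordering of $0,1,\dots,n$ makes both vectors nonincreasing (sort by $x_i+y_i$). This means that they share one of the finitely many cones of [4, (3.5)].

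**Theorem 2.2** ([4, Theorem 3.2]). *An L$^\natural$-convex function $f:\mathbf Z^n\to\overline{\mathbf R}$ satisfies* (1.1) *for all $z\in\operatorname{dom}f$ and all L-compatible $x,y\in\mathbf Z^n$.*

**Theorem 2.3** ([4, Theorem 3.3]). *A locally polyhedral L$^\natural$-convex function $f:\mathbf R^n\to\overline{\mathbf R}$ satisfies* (1.1) *for all $z\in\operatorname{dom}f$ and all L-compatible $x,y\in\mathbf R^n$.*

The proofs are in Sections 4.3 and 4.2, respectively.

## 3 M-convex Functions

### 3.1 Preliminaries

Let $\chi_1,\dots,\chi_n$ be the unit vectors and $\chi_0=\mathbf 0$. Write $w(X)=\sum_{i\in X}w_i$ for $X\subseteq V$.

We define M$^\natural$-convexity by its exchange property [6, 8]. A function $f:\mathbf Z^n\to\overline{\mathbf R}$ is *M$^\natural$-convex* if, whenever $u,v\in\operatorname{dom}f$ and $u_i>v_i$, there is an index $j$, with $j=0$ or $u_j<v_j$, such that

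$$f(u)+f(v)\ge f(u-\chi_i+\chi_j)+f(v+\chi_i-\chi_j). \tag{3.1}$$

A subset of $\mathbf Z^n$ is M$^\natural$-convex if its indicator function is. An *M$^\natural$-convex polyhedron* is a generalized polymatroid [2, Section 3.5]. We need only that it has the form

$$\{w\in\mathbf R^n\mid \mu(X)\le w(X)\le\rho(X)\ \ (X\subseteq V)\}, \tag{3.2}$$

where the bounds may be infinite. A locally polyhedral convex function $f$ is called M$^\natural$-convex if every nonempty set $\arg\min(f-p)$ is an M$^\natural$-convex polyhedron. Again, M-convex functions are a special case.

**Fact 3.1** ([6, Chapter 4]). *If $B\subseteq\mathbf Z^n$ is a finite M$^\natural$-convex set, then $\operatorname{conv}B$ is an M$^\natural$-convex polyhedron and $B=\mathbf Z^n\cap\operatorname{conv}B$.*

### 3.2 Cone superadditivity

Vectors $x$ and $y$ are *M-compatible* if

$$x(X)\,y(X)\ge0\qquad(X\subseteq V). \tag{3.3}$$

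This means that they share one of the finitely many cones of [4, (4.7)], obtained by prescribing a weak sign for each sum $w(X)$.

**Theorem 3.2** ([4, Theorem 4.2]). *An M$^\natural$-convex function $f:\mathbf Z^n\to\overline{\mathbf R}$ satisfies* (1.1) *for all $z\in\operatorname{dom}f$ and all M-compatible $x,y\in\mathbf Z^n$.*

**Theorem 3.3** ([4, Theorem 4.3]). *A locally polyhedral M$^\natural$-convex function $f:\mathbf R^n\to\overline{\mathbf R}$ satisfies* (1.1) *for all $z\in\operatorname{dom}f$ and all M-compatible $x,y\in\mathbf R^n$.*

These are proved together with their L-convex counterparts.

## 4 Polyhedral Convex Functions

### 4.1 General case

A *cell* of $f$ is a maximal convex subset of $\operatorname{dom}f$ on which $f$ is affine. Every segment on which $f$ is finite and affine thus lies in a cell.

**Theorem 4.1** ([4, Theorem 5.1]). *Let $f:\mathbf R^n\to\overline{\mathbf R}$ be a locally polyhedral convex function and let $x,y\in\mathbf R^n$. Suppose that every cell of $f$ is described by inequalities $c^\top w\le d$ whose normals satisfy*

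$$(c^\top x)(c^\top y)\ge0. \tag{4.1}$$

*Then* (1.1) *holds for all $z\in\operatorname{dom}f$.*

The hypothesis is the $f$-compatibility of $x$ and $y$ in [4]. If $f$ is polyhedral, finitely many inequalities describe all its cells. The hyperplanes $c^\top w=0$ then cut $\mathbf R^n$ into finitely many cones, with respect to which $f$ is cone superadditive.

For the proof we may assume $f(z+x+y)<+\infty$. On the square $Q=[0,1]^2$ put

$$\pi(s,t)=z+sx+ty,\qquad h(s,t)=f(\pi(s,t)).$$

Then $h$ is a polyhedral convex function, finite at $(0,0)$ and $(1,1)$. In particular, its domain is closed, and there $h$ is the maximum of finitely many affine functions.

**Lemma 4.2.** *If $s,t\in[0,1)$ and $h(s,t)<+\infty$, then $h$ is finite and affine on a rectangle $[s,s']\times[t,t']\subseteq Q$ with $s'>s$ and $t'>t$.*

*Proof.* On the segment from $(s,t)$ to $(1,1)$ the function $h$ is finite and piecewise affine. Let $(s',t')$ be the end of the first piece. Then $s'>s$, $t'>t$, and some cell $S$ contains both $\pi(s,t)$ and $\pi(s',t')$.

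Let $c^\top w\le d$ be one of the inequalities describing $S$. By (4.1), the function $c^\top\pi$ is nondecreasing in both variables or nonincreasing in both. Its maximum over the rectangle is therefore attained at $(s,t)$ or $(s',t')$, and so is at most $d$. Hence $\pi$ maps the rectangle into $S$. $\square$

*Proof of Theorem 4.1.* Since $\operatorname{dom}h$ is closed, there is a largest $s\in[0,1]$ with $h(s,0)<+\infty$, and Lemma 4.2 forces $s=1$. Likewise $h(0,1)<+\infty$. Thus $h$ is finite, and hence continuous, on all of $Q$.

Fix $t\in[0,1)$, and let $m(s)$ be the right derivative of $h(s,\cdot)$ at $t$. By convexity,

$$m(s)=\inf_{t<\tau\le1}\frac{h(s,\tau)-h(s,t)}{\tau-t}.$$

Each quotient is continuous in $s$, so the set $\{s\in[0,1]\mid m(s)\ge m(0)\}$ is closed. Let $s$ be its largest element. If $s<1$, then $h$ is affine on the rectangle of Lemma 4.2, so $m(s')=m(s)$ with $s'>s$, a contradiction. Hence $m(1)\ge m(0)$.

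The continuous piecewise affine function $t\mapsto h(1,t)-h(0,t)$ therefore has nonnegative right derivative throughout $[0,1)$. Consequently

$$h(1,0)-h(0,0)\le h(1,1)-h(0,1),$$

which is (1.1). $\square$

### 4.2 L-convex and M-convex functions in real variables

Every cell $S$ of a locally polyhedral convex function $f$ has the form $\arg\min(f-p)$. Indeed, take a subgradient $p$ of $f$ at a relative interior point of $S$. One exists because $f$ is polyhedral near that point [9, Theorem 23.10]. The function $f-p$ is affine on $S$ and is minimized at that point, so it is constant on $S$. Thus $S\subseteq\arg\min(f-p)$, and maximality gives equality.

If $f$ is L$^\natural$-convex, its cells therefore have the form (2.2), and (4.1) follows from (2.3). If $f$ is M$^\natural$-convex, they have the form (3.2), and (4.1) follows from (3.3). Theorem 4.1 now gives Theorems 2.3 and 3.3. $\square$

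### 4.3 L-convex and M-convex functions in integer variables

Theorems 2.2 and 3.2 follow by convex extension, exactly as in [4]. The extension is standard [6, Chapters 6 and 7], but we derive it here to show that only Facts 2.1 and 3.1 are needed.

Both (2.1) and (3.1) read $f(u)+f(v)\ge f(u')+f(v')$, where $u'+v'=u+v$ and $u',v'$ lie in the smallest box containing $u$ and $v$. Restricting $f$ to a box that contains the four points of (1.1) therefore preserves its class, and we may assume that $\operatorname{dom}f$ is a finite set. Moreover, if $u$ and $v$ minimize $f-p$, then so do $u'$ and $v'$. Hence $B_p=\arg\min(f-p)$ is an L$^\natural$-convex or M$^\natural$-convex set, according to the class of $f$.

Let $\bar f$ be the convex envelope of $f$. It is polyhedral, and

$$\min(\bar f-p)=\min(f-p),\qquad \arg\min(\bar f-p)=\operatorname{conv}B_p .$$

By Fact 2.1 or 3.1, $\bar f$ is L$^\natural$-convex or M$^\natural$-convex, respectively. If $w\in\mathbf Z^n\cap\operatorname{dom}\bar f$ and $p$ is a subgradient of $\bar f$ at $w$, then $w\in\mathbf Z^n\cap\operatorname{conv}B_p=B_p$, so $\bar f(w)=f(w)$. At all other integer points both functions are $+\infty$. Thus $\bar f=f$ on $\mathbf Z^n$, and Theorems 2.3 and 3.3 applied to $\bar f$ give Theorems 2.2 and 3.2. $\square$

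## 5 Concluding Remarks

Lemma 4.2 alone does not imply the inequality. The concave function $h(s,t)=-|s+t-1|$ satisfies its conclusion, yet $h(1,0)+h(0,1)>h(0,0)+h(1,1)$. What convexity adds is that the slope $m$ is an infimum of continuous functions, so that it can jump up, but not down, on arrival at the boundary of a cell.

Lemma 4.2 depends on polyhedrality. The supplementary results of [4, Sections 6 and 7] on nonpolyhedral functions, and the question raised there about nonpolyhedral M$^\natural$-convex functions, are not treated in this note.

## References

[1] V. Danilov, G. Koshevoy and C. Lang: Gross substitution, discrete convexity, and submodularity, *Discrete Applied Mathematics*, **131** (2003), 283–298.

[2] S. Fujishige: *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.

[3] S. Fujishige and K. Murota: Notes on L-/M-convex functions and the separation theorems, *Mathematical Programming*, **88** (2000), 129–146.

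[4] Y. Kobayashi, K. Murota and R. Weismantel: Cone superadditivity of discrete convex functions, Report METR 2009-30, University of Tokyo, 2009. Journal version: *Mathematical Programming*, **135** (2012), 25–44.

[5] J. Lee, S. Onn and R. Weismantel: On test sets for nonlinear integer maximization, *Operations Research Letters*, **36** (2008), 439–443.

[6] K. Murota: *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[7] K. Murota, H. Saito and R. Weismantel: Optimality criteria for a class of nonlinear integer programs, *Operations Research Letters*, **32** (2004), 468–472.

[8] K. Murota and A. Shioura: M-convex function on generalized polymatroid, *Mathematics of Operations Research*, **24** (1999), 95–105.

[9] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, 1970.

[10] D. M. Topkis: Minimizing a submodular function on a lattice, *Operations Research*, **26** (1978), 305–321.
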